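# The Oracle Complexity of Exact Sparse Support Selection Is Θ(m√k)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse support selection asks for the support of a $k$-sparse vector $x\in\mathbb R^m$, given measurements $y=Ax$. Greedy selection finds it by evaluating $O(mk)$ correlations between columns of $A$ and residuals, and random sampling has been proposed to reduce this number to $\tilde O(m)$. We show that for Gaussian measurements the true complexity is $\Theta(m\sqrt k)$. Every adaptive randomized algorithm needs $\Omega(m\sqrt k)$ correlations, even if its computation is unlimited and it may read a small constant fraction of the columns for free. Conversely, a greedy method that samples according to a small sketch of $A$ recovers any given $k$-sparse vector with $O(m\sqrt k)$ correlations from $O(k\log(m/k))$ measurements. Its cost is bounded independently of the magnitudes of the nonzero entries. For arbitrary restricted isometry matrices, we reproduce the selections of orthogonal matching pursuit with $O(m\sqrt{k\log k}+k^2)$ correlations.

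**Index Terms:** sparse recovery, greedy algorithms, random sampling, oracle complexity, weak submodularity

## I. Introduction

Exact recovery of a sparse vector is a subset selection problem in which the optimal subset itself is required. Orthogonal matching pursuit (OMP) solves it from a nearly minimal number of random measurements [2], [3]. Each of its $O(k)$ iterations, however, correlates all $m$ columns with the current residual.

When an approximately optimal objective value suffices, uniform sampling removes the factor $k$ from the cost of greedy selection [4], [5]. Hashemi, Vikalo and de Veciana [1] asked whether such savings are compatible with exact identification. They showed that small samples of fixed size fail, and proposed Progressive Stochastic Greedy (PSG), which makes $\tilde O(m)$ evaluations. Their supplement states that PSG recovers an arbitrary sparse vector from Gaussian measurements. That statement fails for signals with very unequal entries (Proposition 1). This leaves the cost of exact identification undetermined between $m$ and $mk$.

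Our first result, Theorem 1, is that every algorithm needs $\Omega(m\sqrt k)$ correlations. The hard signals have $L$ well-separated magnitude levels with $k/L$ entries each. Informally, an algorithm must either revisit a typical column at each level or measure it in advance in about $k/L$ directions. These costs balance at $L=\sqrt k$.

Our second result, Theorem 2, matches this bound up to a constant factor. The algorithm replaces uniform sampling by importance sampling from a single sketch with $O(\sqrt k)$ rows. A pruning rule allows the sketch to be reused at every magnitude level.

Finally, Theorem 3 shows that OMP itself can be run at nearly this cost on well-conditioned dictionaries, with no randomness in the dictionary.

### A. Related Work

CoSaMP [7] and subspace pursuit [8] multiply by $A^\top$ in every iteration. If $R$ is the ratio of the largest to the smallest nonzero magnitude in $x$, their analyses give $O(m\min\{k,\log(kR)\})$ correlations. The nearly linear time method of [9] also has a logarithmic dependence on the required precision. To our knowledge, $O(mk)$ was the best bound independent of $R$, and no lower bound of order larger than $m$ had been published for this model. Hashing-based selection [10] preprocesses the whole matrix, and sublinear-time decoders such as [11] use specially designed matrices. Query lower bounds for submodular maximization [12] concern constructed set functions and do not apply to Gaussian regression.

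Several ingredients come from earlier work. Conditioning a Gaussian matrix on adaptive linear queries is standard in matrix–vector lower bounds [13], and Lemma 1 uses the small-ball method [14]. Selecting several columns per pass is the orthogonal super greedy step of [15], and the first half of Lemma 5 is in the spirit of [3]. Theorem 3 combines lazy evaluation [16], the spectral bound on the submodularity ratio [6], and the technique of verifying a sketched shortlist exactly so that the iterates do not depend on the sketch [17].

### B. Organization

Section II describes the model. Section III proves the lower bound, and Section IV gives the matching algorithm. Section V treats general dictionaries, and Section VI concludes. The appendices contain a Gaussian comparison lemma and the standard inequalities that we use.

## II. Background

### A. Notation

The matrix $A\in\mathbb R^{n\times m}$ has columns $a_j$. It is *Gaussian* if its entries are independent $\mathcal N(0,1/n)$. The vector $x$ has support $S^\star$ with $|S^\star|\le k$, and $y=Ax$.

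Let $\Pi_S$ be the projection onto the orthogonal complement of the columns indexed by $S$, and let $r_S=\Pi_Sy$. The vector $v_S$ is $v$ with its entries outside $S$ set to zero. Norms are Euclidean or spectral. The letters $c,c_0,C$ denote positive absolute constants, which may change between occurrences.

### B. Greedy Selection and the Oracle Model

OMP starts from $S=\emptyset$ and repeatedly adds the index maximizing $|\langle a_j,r_S\rangle|$, breaking ties by index. Its sampled variants maximize over a random subset of the columns. These methods need the selected columns in full and otherwise use inner products.

**Definition 1.** An algorithm receives $y$ and $k$, and accesses $A$ in two ways.

- A *query* $(j,v)$, with arbitrary $v\in\mathbb R^n$, returns the correlation $\langle a_j,v\rangle$.
- A *read* of $j$ returns $a_j$.

The algorithm may be adaptive and randomized, and exact real computation is free. It outputs at most $k$ indices and *succeeds* if they form $S^\star$. A *pass* is a product $A^\top v$, which costs $m$ queries.

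## III. Analysis of Success Probability

We first record why uniform sampling does not suffice.

**Proposition 1.** *Let $A$ be Gaussian and $n\ge2$. Suppose a method first samples $r$ columns uniformly and irrevocably selects the one with the largest absolute correlation with $y$, normalized or not. The infimum of its success probability over vectors with $k$ nonzero entries is at most $(r+k)/m$.*

*Proof.* Take $x=e_1+\eta(e_2+\dots+e_k)$. As $\eta\to0$, the first selection converges almost surely to the selection for $y=a_1$. Column 1 is sampled with probability at most $r/m$. Conditioned on its absence, the limiting selection is uniform on $\{2,\dots,m\}$ by symmetry. It then lies in the support with probability at most $k/m$. ∎

PSG starts with $r=(m/k)\log(1/\epsilon)$, so this bound tends to zero when $\epsilon=k^{-2}$ and $m=k^2$. The argument in the supplement of [1] applies $\|A_B^\top r_S\|\ge\sigma_{\min}(A_B)\|r_S\|$ to the sampled part $B$ of the support, although $r_S$ need not lie in the range of $A_B$. The bound in [1] on the probability that every sample meets the remaining support is unaffected.

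The next theorem applies to all algorithms.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $C\le k\le n\le cm$ and $\log n\le\sqrt k$, and let $1\le L\le\sqrt k$ be an integer. There is a distribution of $k$-sparse vectors with dynamic range $R\le n^{4L}$, independent of the Gaussian matrix $A$, on which every algorithm with at most $cmL$ queries and $cm$ reads succeeds with probability at most $1/10$.*

Taking $L=\lfloor\sqrt k\rfloor$ gives $\Omega(m\sqrt k)$. The proof occupies the rest of this section.

### A. The Hard Signals and a Search Game

Rescale $A$ to have standard normal entries. Put $s=\lfloor k/L\rfloor$, so that $L\le s\le n$ and $\sqrt k\le2s$. Divide the columns into $s$ blocks of equal size $N$. An algorithm can generate any leftover columns itself, so we assume $m=sN$. For small $c$ we have $N\ge2L$.

Independently in each block $i$, choose a uniformly random sequence of distinct *targets* $J_{1,i},\dots,J_{L,i}$. Draw the coefficients $\xi_{\ell,i}$ independently and uniformly from $\{\xi:1\le\sqrt s\,|\xi|\le2\}$. With $\eta=n^{-4}$, the nonzero entries of $x$ are
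$$x_{J_{\ell,i}}=\eta^{\ell-1}\xi_{\ell,i}.$$
Define
$$Z_\ell=\sum_{i=1}^s\xi_{\ell,i}\,a_{J_{\ell,i}},\qquad Y_\ell=Z_\ell+\eta Y_{\ell+1},\qquad Y_{L+1}=0.$$
Then $y=Y_1$.

Let $\beta$ be a small absolute constant. We choose $c$ after $\beta$. Put $h=\lfloor s/64\rfloor$ and $q=\lfloor\beta mL/2\rfloor$. A *move* is a query or a read.

For $0\le t\le L$, the game $\mathcal G_t$ allows a player $q$ moves, with reads of at most $\beta m$ distinct columns. Phase $\ell=1,\dots,L$ runs as follows.

1. The player receives $Z_\ell$ if $\ell\le t$ (an *ideal* phase), and $Y_\ell$ otherwise (a *real* phase).
2. Block $i$ is *hit* when the player first makes a move on $J_{\ell,i}$ in this phase. Blocks whose target was read in an earlier phase are hit at the start, one at a time and at no cost. At a hit, the player learns $J_{\ell,i}$ and $D_i=(\xi_{\ell,i},a_{J_{\ell,i}})$.
3. The phase ends at the $h$-th hit. Then $J_{\ell,i}$ and $D_i$ are disclosed for every $i$.

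The player continues while it has moves, and *wins* if phase $L$ ends.

An algorithm as in Theorem 1 gives a player for $\mathcal G_0$: run it on $Y_1$, then read its output columns. This takes at most $3cmL\le q$ moves and $2cm\le\beta m$ reads. If the output is $S^\star$, every phase ends. It therefore suffices to bound the probability of winning $\mathcal G_0$.

### B. The Information Available before a Phase

Suppose the phases before $\ell$ are ideal. All events concerning phase $\ell$ are understood to include that this phase is reached. Let $\mathcal F$ consist of the player's random seed and everything it has seen before the phase.

Call a column *unused* if it is not a target of an earlier level, and *live* if it is also unread. For an unused column $j$, let $P^j$ project onto the span of the directions queried on it, with $P^j=I$ if it has been read. Put $Q^j=I-P^j$ and $p^j=P^ja_j$.

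Once the seed and the data of the earlier levels are fixed, the play consists of adaptive linear measurements of independent Gaussian columns. A query in a new direction reveals one independent standard normal coordinate. Hence, given $\mathcal F$, the unused columns are independent with laws $\mathcal N(p^j,Q^j)$. They are also independent of the remaining target indices and coefficients. In particular, $J_{\ell,i}$ is uniform on the at least $N/2$ unused columns of its block.

Write $P_i,Q_i,p_i$ for the objects belonging to $J_{\ell,i}$. Let $H_0$ be the set of blocks whose target has already been read.

**Lemma 1.** *Except with probability $Ce^{-c_0s}$,*
$$\mathbb E\Big[\sum_{i\notin H_0}\big(\operatorname{rank}P_i+\|p_i\|^2\big)\,\Big|\,\mathcal F\Big]\le3\beta s^2,\tag{1}$$
*and*
$$\sum_{i\in U}\big(Q_i+p_ip_i^\top\big)\succeq\frac s{16}I\qquad\text{for all }U\subseteq[s],\ |U|\ge s-h.\tag{2}$$

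*Proof.* Over live columns, the ranks sum to at most $q$, and $\sum\|p^j\|^2$ is stochastically dominated by $\chi_q^2$. Their total is at most $3q$ except with probability $e^{-q/8}\le e^{-s/8}$. Each column is a target with probability at most $2/N$, and $6q/N\le3\beta s^2$. This gives (1).

For (2), let $\phi(t)=\min\{1,t^2\}$. This function is 2-Lipschitz, and its standard normal mean exceeds $0.51$. By symmetrization and contraction (Appendix B), the expected supremum over unit $v$ of the lower deviation of $\sum_j\phi(\langle a_j,v\rangle)$ is at most $4\sqrt{mn}$. Since $n\le cm$, bounded differences gives
$$\inf_{\|v\|=1}\sum_{j=1}^m\phi(\langle a_j,v\rangle)\ge m/2\tag{3}$$
except with probability $e^{-c_0m}$. Thus, except with probability $2e^{-c_0m}$, the conditional probability of (3) given $\mathcal F$ is at least $1/2$. Fix such an $\mathcal F$ that also satisfies (1).

Put $\psi_j(v)=\|Q^jv\|^2+\phi(\langle p^j,v\rangle)$ for live $j$, and $\psi_j=0$ otherwise. For live $j$, Jensen's inequality gives $\psi_j(v)\ge\mathbb E[\phi(\langle a_j,v\rangle)\mid\mathcal F]$. Therefore every unit $v$ satisfies
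$$\sum_j\psi_j(v)\ge\tfrac12(m/2-k-\beta m)\ge m/8.$$
Consequently $\sum_i\psi_{J_{\ell,i}}(v)$ has mean at least $s/8$.

We symmetrize again, now over the independent targets, with random signs $\sigma_i$. Since $\|Q^jv\|^2=1-\langle P^j,vv^\top\rangle$, the expected supremum of the lower deviation is at most
$$2\,\mathbb E\Big\|\sum_{i\notin H_0}\sigma_iP_i\Big\|_F+4\,\mathbb E\Big\|\sum_{i\notin H_0}\sigma_ip_i\Big\|\le6\sqrt{3\beta}\,s\le s/64.$$
As $0\le\psi_j\le2$, bounded differences shows that $\sum_i\psi_{J_{\ell,i}}(v)\ge3s/32$ for all unit $v$, except with probability $e^{-c_0s}$. Deleting at most $h$ terms loses at most $s/32$. Finally, $v^\top(Q_i+p_ip_i^\top)v\ge\psi_{J_{\ell,i}}(v)$, which proves (2). ∎

Inequality (2) says that the targets not yet hit leave uncertainty in every direction. This uncertainty hides the lower levels.

### C. Masking of the Lower Levels

**Lemma 2.** *For every player in $\mathcal G_{\ell-1}$, there is a player in $\mathcal G_\ell$ whose winning probability is smaller by at most $C(n^{-2}+e^{-c_0s})$.*

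*Proof.* For $\ell=L$ the games coincide, so let $\ell<L$. Let $\Theta$ consist of all target indices, all coefficients of later levels, and all columns other than the targets of level $\ell$. It determines $u=\eta Y_{\ell+1}$.

Except with probability $e^{-2n}$, we have $\|Y_{\ell+1}\|\le7\sqrt n$, and hence $\|u\|\le n^{-3}/4$. Fix $(\mathcal F,\Theta)$ satisfying this bound and (2). The pairs $D_i$ are then independent, and $a_{J_{\ell,i}}\sim\mathcal N(p_i,Q_i)$.

Let $z$ be the vector given to the player: $z=Z_\ell+u$ in the real phase and $z=Z_\ell$ in the ideal phase. Let $H$ be the set of blocks hit when the phase ends or the moves run out. The play up to that time is a function of $T=(z,H,D_H)$.

For each fixed $K\subseteq[s]$ with $|K|\le h$, the event $H=K$ is determined by $(z,D_K)$, by the same rule in both games. Condition on $D_K$ and apply Lemma 6(a) of Appendix A with $U=[s]\setminus K$. Summing over $K$ gives, for every event $\mathcal E$,
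$$\Pr_{\rm real}(T\in\mathcal E)\le(1+Cn^{-2})\Pr_{\rm ideal}(T\in\mathcal E)+2^se^{-2n}+2sn^{-3}.$$
The last term bounds the probability that the coefficients of level $\ell$ are not all interior, in the sense of Lemma 6. The two laws of $T$ are therefore within total variation distance $Cn^{-2}$.

It remains to simulate the disclosure at the end of the phase. In the real phase, the conditional law of $D_{H^c}$ given $(\mathcal F,\Theta,T)$ is its product law conditioned on
$$\sum_{i\notin H}\xi_{\ell,i}a_{J_{\ell,i}}=z-u-\sum_{i\in H}\xi_{\ell,i}a_{J_{\ell,i}}.$$
Fix a version of this conditional law. It depends only on $\mathcal F$, $T$, $u$ and the target indices of level $\ell$. A player in $\mathcal G_\ell$ knows all of these once it receives $Y_{\ell+1}$.

The new player runs the old one through phase $\ell$. It then draws substitute values of $D_{H^c}$ from this conditional law and discloses them to the old player. It continues to copy the old player's moves, answering moves on these columns from the substitutes.

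In both games, the rest of the play is the same function of $\mathcal F$, $\Theta$, $T$ and the values shown to the old player. Those values are produced by the same Markov kernel. The claim follows from the total variation bound and Lemma 1. ∎

### D. The Cost of One Level

Call a phase *short* if it ends within $\beta m$ moves.

**Lemma 3.** *If $\beta$ is sufficiently small and $k$ is sufficiently large, each phase of $\mathcal G_L$ is short with probability at most $1/50$.*

*Proof.* Fix $\mathcal F$ satisfying (1), and drop the index $\ell$. Draw the unused columns from their conditional laws, and draw the targets $J=(J_i)$ independently. Then overwrite column $J_i$ by $p_i+Q_ig_i$, where the $g_i$ are fresh standard Gaussian vectors. This leaves the joint law unchanged.

We have $\mathbb E|H_0|\le2\beta s$. By (1), the symmetry of the coefficients and Markov's inequality, the following hold except with probability $C\beta$:
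$$|H_0|<h,\qquad\sum_{i\notin H_0}\operatorname{rank}P_i\le s^2,\qquad\Big\|\sum_{i\notin H_0}\xi_ip_i\Big\|\le\sqrt s.\tag{4}$$

Fix $K\subseteq[s]$ with $|K|=h$, and put $U=[s]\setminus K$. Let $E_K$ be the set of input vectors $z$ on which the phase is short and hits exactly $K$. Set $E_K=\emptyset$ unless $H_0\subseteq K$. This set does not depend on $(\xi_U,g_U)$.

When $H_0\subseteq K$, we can write $Z=z_K+u_K+X_U$, where
$$z_K=\sum_{i\in H_0}\xi_ia_{J_i}+\sum_{i\in K\setminus H_0}\xi_ig_i,\qquad u_K=\sum_{i\in K\setminus H_0}\xi_i(p_i-P_ig_i),$$
$$X_U=\sum_{i\in U}\xi_i(p_i+Q_ig_i).$$
Given $(J,\xi)$ satisfying (4), the vector $\sum_{i\in K\setminus H_0}\xi_iP_ig_i$ is Gaussian. Its covariance has trace at most $4s$ and norm at most 4, so its length is at most $6\sqrt s$ except with probability $e^{-2s}$. In that case
$$\Big\|u_K+\sum_{i\in U}\xi_ip_i\Big\|\le7\sqrt s.$$

Apply Lemma 6(b) conditionally on everything except $(\xi_U,g_U)$. Jensen's inequality and $\log n\le2s$ then give
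$$\Pr\big(Z\in E_K,\ (2),\ (4)\big)\le e^{Cs}\Pr(z_K+\Xi\in E_K)^{1/2}+2e^{-2s}.\tag{5}$$
Here $\Xi$ has the law $\Gamma$ of Lemma 6 and is independent of everything else. The constant $C$ does not depend on $\beta$.

We bound the probability on the right by counting. Fix all randomness except $J_K$, and suppose $z_K+\Xi\in E_K$. List the previously read columns, followed by the columns on which the player moves in this phase. The list has length at most $2\beta m$. Mark the first appearance of each of the $h$ targets in $J_K$.

The marked positions determine $J_K$. Indeed, the marks in the initial part determine $H_0$ and $J_{H_0}$, and hence the input $z_K+\Xi$. The phase can then be replayed, because the marks specify which of the columns touched have been overwritten. Each value of $J_K$ has probability at most $(2/N)^h$. Since $h\ge s/128$,
$$\Pr(z_K+\Xi\in E_K)\le\binom{\lfloor2\beta m\rfloor}{h}\Big(\frac2N\Big)^h\le(1400\beta)^h.$$

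Summing (5) over $K$ bounds the probability of a short phase by
$$C\beta+Ce^{-c_0s}+2^s\Big(e^{Cs}(1400\beta)^{s/256}+2e^{-2s}\Big).$$
This is at most $1/50$ for small $\beta$ and large $s$. ∎

*Proof of Theorem 1.* A winning player makes at most $\beta mL/2$ moves, so at least half of its phases are short. By Lemma 3 and Markov's inequality, $\mathcal G_L$ is won with probability at most $1/25$. By Lemma 2, $\mathcal G_0$ is won with probability at most
$$1/25+CL(n^{-2}+e^{-c_0s}).$$
Since $L\le s\le n$ and $s\ge\sqrt k/2$, this is at most $1/10$ for large $k$. ∎

For a prescribed dynamic range $R\ge n^4$, Theorem 1 gives the lower bound $\Omega(m\min\{\sqrt k,\log R/\log n\})$. The logarithmic dependence of iterative decoders on $R$ is thus necessary, up to a factor $\log n$, until their cost reaches $m\sqrt k$. We show next that the cost need not grow beyond this point.

## IV. Analysis of an Optimal Sampling Scheme

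### A. Sketch-Guided Random Sampling

Let $b=\lceil\sqrt k\rceil$. Draw $\Phi\in\mathbb R^{d\times n}$ with independent $\mathcal N(0,1/d)$ entries, where $d$ is a sufficiently large constant multiple of $b$.

**Algorithm 1.** Compute $\Phi A$ with $dm$ queries, and set $T=\emptyset$. Repeat the following *round*, reading each column when it is added to $S$.

1. **Start.** Set $S=T$. The *goal* of the round is $\|r_S\|\le k^{-3}\|r_T\|$.
2. **Sampling.** While the goal is unmet and $|S\setminus T|<b$, do the following at most $m$ times.
   - Form $\hat\omega=(\Phi A)^\top\Phi r_S$. If $\hat\omega=0$, go to Step 3.
   - Draw $j$ with probability $\hat\omega_j^2/\|\hat\omega\|^2$, and query $\langle a_j,r_S\rangle$.
   - Accept $j$ into $S$ if $|\langle a_j,r_S\rangle|\ge\|r_S\|/(10\sqrt b)$.
3. **Passes.** While the goal is unmet, compute $A^\top r_S$ and add the $b$ indices outside $S$ with the largest absolute correlations.
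4. **Pruning.** Let $\hat x$ be the least-squares fit on $S$, and let $\varepsilon=2\|r_S\|$. If $\varepsilon=0$, return $\hat x$. Otherwise choose $t\in\{3\varepsilon,6\varepsilon,\dots,3(k+1)\varepsilon\}$ such that no $|\hat x_j|$ lies in $[t-\varepsilon,t+\varepsilon]$. Set $T=\{j:|\hat x_j|>t\}$.

**Theorem 2.** *Let $k\ge C$ and $Ck\log(em/k)\le n\le m$. Fix any $k$-sparse $x$, and let $A$ be Gaussian. With probability at least $1-e^{-c\sqrt k}$, Algorithm 1 returns $x$ using $O(m\sqrt k)$ queries, $O(k)$ reads and polynomially many arithmetic operations.*

### B. Properties of the Matrix and the Sketch

A *head* is a set of the form $\{j:|x_j|>t\}$ with $t>0$. There are at most $k+1$ heads, and they depend only on $x$. We will show that pruning always produces a head. This is what permits the reuse of $\Phi$.

For a head $T\ne S^\star$, define its remaining norm and its *window* by
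$$\rho=\|x_{T^c}\|,\qquad W=\{j\notin T:|x_j|>k^{-6}\rho\}.$$
Call the head *narrow* if $|W|\le b$. Let $V$ be the range of $\Pi_TA_W$.

With probability at least $1-e^{-c\sqrt k}$, the following hold for all such heads.

- **(E1)** $\|A_B^\top A_B-I\|\le1/100$ whenever $|B|\le30k$.
- **(E2)** With $\sigma=1-|T|/n$, we have $\|A_B^\top\Pi_TA_B-\sigma I\|\le k^{-1/5}$ whenever $B\subseteq T^c$ and $|B|\le b\log^2k$.
- **(E3)** If $T$ is narrow and $j\notin T\cup W$, the projection of $a_j$ onto $V$ has length at most $1/(100\sqrt b)$.
- **(E4)** $\|\Phi A\|^2\le Cm/b$. If $T$ is narrow, then $|\langle\Phi v,\Phi v'\rangle-\langle v,v'\rangle|\le\|v\|\|v'\|/100$ on the span of $V$, $r_T$ and the columns of $A_W$.

Each statement follows from the Gaussian singular value bound in Appendix B and a union bound. For (E2), the columns outside $T$ are independent of $\Pi_T$, and the deviation is $O(\sqrt{b\log^3k/k})$. For (E3), $a_j$ is independent of $V$, and $n$ is at least a large multiple of $b(b+\log(mk))$. In (E4), the subspace has dimension at most $2b+1$ and is independent of $\Phi$. Moreover, $\|\Phi\|^2=O(n/d)$, and the projection of $A$ onto the row space of $\Phi$ has squared norm $O(m/n)$.

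Assume (E1)–(E4), and consider a round that starts from a head $T\ne S^\star$. Write
$$r=r_S,\qquad\omega=A^\top r,\qquad u=x_{S^c}.$$
A Schur complement of a positive definite matrix has its spectrum between the extreme eigenvalues of that matrix. For $|S|\le28k$, applying this to the Gram matrix of $A_{S\cup S^\star}$ gives
$$0.99\|u\|^2\le\|r\|^2\le1.01\|u\|^2,\qquad\|(\omega-u)_{S^\star}\|\le\|u\|/100.\tag{6}$$
Write $u=u_W+e$. Then $\|e\|\le k^{-5.5}\rho$. While the goal is unmet, (6) therefore gives
$$\|u\|\ge0.9k^{-3}\rho,\qquad\|e\|\le k^{-2}\|u\|.\tag{7}$$

### C. Complexity Analysis

**Lemma 4.** *If $T$ is narrow, Step 2 accepts only indices in $W$, and each draw is accepted with conditional probability at least $cb/m$. Step 3 is needed only if Step 2 has made $m$ draws.*

*Proof.* Suppose inductively that $S\subseteq T\cup W$. Then $\Pi_SAu_W\in V$. For $j\notin T\cup W$, (E3) and (7) give
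$$|\omega_j|\le1.01\Big(\frac1{100\sqrt b}+k^{-2}\Big)\|u\|<\frac{\|r\|}{10\sqrt b}.$$
Such indices are rejected, as are those in $S$.

By (6) and (7), $\|\omega_W\|\ge0.9\|r\|$. The entries in $W$ below the acceptance threshold have total norm at most $\|r\|/10$. Since $r\in r_T+V$, (E4) gives
$$\|(\hat\omega-\omega)_W\|\le0.02\|r\|,\qquad\|\hat\omega\|^2\le C(m/b)\|r\|^2.$$
Thus $\hat\omega$ has norm at least $\|r\|/2$ on the acceptable indices, which proves the probability bound.

If $|S\setminus T|$ reaches $b$, then $S=T\cup W$, and (7) shows that the goal is met. ∎

**Lemma 5.** *Step 3 makes $O(1+|W|/b)$ passes, and $|S|\le26k$ throughout the round.*

*Proof.* We first prove a bound with an additional logarithm. List the values $x_j^2$, $j\in W$, as $w_1\le\dots\le w_{|W|}$. Let $\Psi$ be the piecewise linear function with $\Psi(0)=0$ and $\Psi(w_1+\dots+w_i)=i$.

Before a pass, put $E=\|r\|^2/4$. Choose $i$ such that
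$$w_1+\dots+w_{i-1}<E\le w_1+\dots+w_i,$$
and let $\tau^2=w_i$. Such an $i$ exists because $\|u_W\|^2\ge0.98\|r\|^2$.

The entries of $u_W$ of magnitude at least $\tau$ have squared norm at least $0.73\|r\|^2$. By (6), those among them with $|\omega_j|<|u_j|/2$ contribute at most $4\cdot10^{-4}\|u\|^2$. Hence the entries of $\omega$ of magnitude at least $\tau/2$ have squared norm at least $0.18\|r\|^2$. The selected block $B$ therefore reduces $\|r\|^2$ by at least
$$\frac{\|\omega_B\|^2}{1.01}\ge\frac16\min\{\|r\|^2,\ b\tau^2\}.$$

If the first term is the minimum, $\|r\|^2$ shrinks by a factor $5/6$. This happens $O(\log k)$ times before the goal is met. Otherwise $\Psi(E)$ falls by at least $b/24$, because the slope of $\Psi$ on $[0,E]$ is at least $\tau^{-2}$. The number of passes is thus at most
$$24|W|/b+O(\log k).\tag{8}$$
Inductively, $|S|\le25k+O(b\log k)\le26k$, which justifies the use of (6). If $|W|\ge b\log k$, the lemma follows.

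Now let $|W|<b\log k$. By (8), $(S\setminus T)\cup W\cup B$ has at most $b\log^2k$ elements. Taking a Schur complement in (E2) and using (7), we obtain
$$\|(\omega-\sigma u_W)_{W\cup B}\|\le\Delta:=2k^{-1/5}\|u\|.$$

At most $2|W|/b$ passes have $|B\cap W|\ge b/2$. In any other pass, more than $b/2$ selected indices lie outside $W$, so $\min_{j\in B}|\omega_j|\le\Delta\sqrt{2/b}$. The same bound holds for every unselected correlation. Consequently
$$\sigma\|u_{W\setminus B}\|\le\Delta\big(1+\sqrt{2\log k}\big).$$
For large $k$, such a pass multiplies $\|u\|$ by at most $k^{-1/6}$. By (7), there are $O(1)$ such passes. ∎

*Proof of Theorem 2.* The empty set is a head. Suppose a round starts from a head. By Lemma 5 and (E1), the fit in Step 4 satisfies $\|\hat x-x\|\le\varepsilon$. In particular, any returned vector equals $x$.

If $\varepsilon>0$, at most $k$ entries of $\hat x$ exceed $\varepsilon$ in magnitude. The $k+1$ candidate intervals are disjoint and lie above $\varepsilon$, so a valid $t$ exists. The new set equals $\{j:|x_j|>t\}$ and is therefore a head. Its remaining norm is at most
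$$\sqrt k\,t\le13k^{-3/2}\rho\le\rho/k.$$
The heads thus increase strictly, and there are at most $k+1$ rounds. Membership of $j$ in a window requires $k^{-6}\rho<|x_j|\le\rho$, which holds in at most six rounds. Hence
$$\sum_{\rm rounds}|W|\le6k.\tag{9}$$

By Lemma 4, the narrow rounds accept at most $6k$ draws in total, and each draw is accepted with conditional probability at least $cb/m$. A Chernoff bound shows that they make $O(mk/b)$ draws, except with probability $e^{-k}$. In particular, only $O(k/b)$ narrow rounds need Step 3.

By (9), at most $6k/b$ rounds are not narrow, and each makes at most $m$ draws. Lemma 5 and (9) now bound the total number of passes by $O(k/b)$. Including the sketch, the number of queries is
$$O(mb+mk/b)=O(m\sqrt k).$$
Step 2 reads at most $|W|$ columns in a round, and Step 3 reads $b$ columns per pass. This gives $O(k)$ reads. The remaining computation consists of matrix–vector products, sorting and least-squares fits. ∎

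Theorems 1 and 2 together give the main result.

**Corollary 1.** *Let $k\ge C$, $Ck\log(em/k)\le n\le cm$ and $\log n\le\sqrt k$. Among algorithms with at most $cm$ reads that succeed with probability at least $2/3$ for every fixed $k$-sparse vector and Gaussian $A$, the optimal number of queries is*
$$\Theta(m\sqrt k).$$
*If $m\ge n\sqrt k$, the same holds when reads are not allowed.*

The last assertion follows by replacing each of the $O(k)$ reads with $n$ queries.

## V. Application to General Dictionaries

The authors of [1] also asked whether a cheaper method can identify the optimal subset under the same conditions as the greedy method. On well-conditioned dictionaries, one can reproduce every selection of OMP.

**Theorem 3.** *Let the columns of $A$ have norm at most 1, and let $K\ge2$, $\gamma\in(0,1]$ and $\nu$ be given. Suppose that:*

- *OMP reaches zero residual within $K$ steps;*
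- *the matrix of selected columns has smallest squared singular value at least $\gamma$;*
- *at each step, at most $\nu$ absolute correlations are at least half the largest one.*

*Then a randomized algorithm reproduces all selections of OMP with probability at least $1-2/K$. It uses $O(m\sqrt{K\log K/\gamma}+K\nu)$ queries and reads only the selected columns.*

*Proof.* Let $r_0,\dots,r_{K'}=0$ be the residuals of OMP, and let $\mu_t=\|A^\top r_t\|_\infty$. Put $\lambda=\sqrt{K/(\gamma\log K)}$. Draw a Gaussian sketch $\Phi$ with $O(\lambda\log K)$ rows and compute $\Phi A$.

Call column $j$ *good* if
$$|\langle\Phi a_j,\Phi v\rangle-\langle a_j,v\rangle|\le\|v\|/\sqrt\lambda$$
for every $v=r_t-r_{t'}$. These vectors do not depend on $\Phi$, so each column is bad with probability at most $K^{-2}$. With probability at least $1-2/K$, all columns selected by OMP are good and at most $m/K$ columns are bad. Assume this event.

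At step $t$, let $v$ be whichever is closer to $r_t$: zero, or the residual at the most recent pass, if there has been one. Form
$$\hat\omega=A^\top v+(\Phi A)^\top\Phi(r_t-v),\qquad\delta=\|r_t-v\|/\sqrt\lambda.$$
Query the $\nu+\lceil m/K\rceil$ columns with the largest $|\hat\omega_j|$, or all columns if there are fewer. If the best absolute correlation found exceeds $|\hat\omega_j|+\delta$ for every unqueried $j$, select its column. Otherwise make a pass and select exactly.

The test cannot succeed when the choice of OMP is unqueried, so every selection is correct. If $\delta\le\mu_t/4$, the set $\{j:|\hat\omega_j|\ge\mu_t-\delta\}$ contains that choice and has at most $\nu+m/K$ elements. The test then succeeds.

Let the passes occur at steps $t_1<\dots<t_M$, and put $t_{M+1}=K'$. Define
$$E_i=\|r_{t_i}-r_{t_{i+1}}\|^2,\qquad F_i=\frac{\lambda\mu_{t_i}^2}{16},\qquad\theta_i=\frac{16(t_{i+1}-t_i)}{\gamma\lambda}.$$
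Failure of the test implies $F_{i+1}<E_i$ for $i<M$, and $F_i<\|r_{t_i}\|^2=\sum_{l\ge i}E_l$ for all $i$.

The vector $r_{t_i}-r_{t_{i+1}}$ is the projection of $r_{t_i}$ onto the first $t_{i+1}$ selected columns. Of these, the first $t_i$ are orthogonal to $r_{t_i}$. Therefore
$$E_i\le(t_{i+1}-t_i)\mu_{t_i}^2/\gamma=\theta_iF_i.$$
Combining these inequalities gives $1<\sum_{l\ge i}\theta_i\cdots\theta_l$. Hence, for every $i$, some $l\ge i$ has $\theta_i\cdots\theta_l>2^{-(l-i+1)}$. By the arithmetic–geometric mean inequality, the average of $\theta_i,\dots,\theta_l$ exceeds $1/2$.

Partitioning $\{1,\dots,M\}$ from the left into such intervals gives
$$M\le2\sum_i\theta_i\le32K/(\gamma\lambda).$$
The total cost is $O(m\lambda\log K+K\nu+mK/(\gamma\lambda))$, as claimed. ∎

**Corollary 2.** *Suppose $\frac12\|z\|^2\le\|Az\|^2\le\|z\|^2$ for all $31k$-sparse $z$. Any $k$-sparse $x$, even one chosen as a function of $A$, can be recovered with probability at least $1-1/(15k)$ using $O(m\sqrt{k\log(2k)}+k^2)$ queries and $30k$ reads.*

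*Proof.* Under this hypothesis, OMP recovers $x$ within $30k$ steps [3, Corollary 2.1]. Take $K=30k$ and $\gamma=1/2$. If $\hat x$ is the current fit on $S$, then
$$\|r_t\|^2=\langle r_t,Ax_{S^c}\rangle\le\sqrt k\,\mu_t\|x-\hat x\|\le\sqrt{2k}\,\mu_t\|r_t\|.$$
Any $8k+1$ correlations therefore have squared sum at most $\|r_t\|^2\le2k\mu_t^2$. Thus $\nu=8k$ is admissible in Theorem 3. ∎

In the regime $m>k^{3/2}$ considered in [1], the term $k^2$ is absorbed.

## VI. Conclusion

Exact sparse support selection from Gaussian measurements costs $\Theta(m\sqrt k)$ column correlations. Random sampling can save a factor of order $\sqrt k$ over the greedy method, with the optimal order of measurements, and no algorithm in this model can save more on worst-case signals.

The results assume exact arithmetic. The hardest signals have dynamic range exponential in $\sqrt k$, as the guarantees of iterative decoders show they must. The lower bound does not cover oracles that combine many unread columns in one query or return nonlinear functions of them. It remains open whether the factor $\sqrt{\log k}$ in Corollary 2 can be removed.

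## Appendix A: Auxiliary Lemma

Let $U\subseteq[s]$ with $|U|\ge s/2$. For $i\in U$, fix orthogonal projections $P_i$, their complements $Q_i=I-P_i$, and vectors $p_i\in\mathbb R^n$. Assume
$$\sum_{i\in U}(Q_i+p_ip_i^\top)\succeq(s/16)I.$$
Let
$$X=\sum_{i\in U}\xi_i(p_i+Q_ig_i),$$
where the $\xi_i$ are as in Section III, the $g_i$ are standard Gaussian, and all are independent.

Call $\xi$ *interior* if $1+n^{-3}\le\sqrt s\,|\xi_i|\le2-n^{-3}$ for all $i$. Let $\Gamma$ be the uniform mixture of $\mathcal N(0,\alpha I_n)$ over the multiples $\alpha$ of $1/n$ in $[1/2,4]$.

**Lemma 6.** *For large $n$, every Borel set $E$ and every fixed vector $u$ satisfy the following.*

*(a) If $\|u\|\le n^{-3}/4$, then*
$$\Pr(X+u\in E,\ \xi\text{ interior})\le(1+Cn^{-2})\Pr(X\in E)+e^{-2n}.$$

*(b) If $\sum_i\operatorname{rank}P_i\le s^2$, then*
$$\Pr\Big(X+u\in E,\ \big\|u+\textstyle\sum_i\xi_ip_i\big\|\le7\sqrt s\Big)\le e^{Cs}\sqrt{n\,\Gamma(E)}+e^{-2s}.$$

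*Proof.* Let $B$ have columns $p_i$, and put
$$\bar M=\frac1s\sum_iQ_i,\qquad M(\xi)=\sum_i\xi_i^2Q_i,\qquad\Sigma=\bar M+\frac1sBB^\top.$$
Given $\xi$, we have $X=B\xi+G$ with $G\sim\mathcal N(0,M(\xi))$. Also $\bar M\preceq M(\xi)\preceq4\bar M$ and $\Sigma\succeq I/16$.

**Part (a).** Put $v=\Sigma^{-1}u$, $\zeta=B^\top v/s$ and $\kappa=4\|u\|\le n^{-3}$. Then
$$u=B\zeta+\bar Mv,\qquad s\|\zeta\|^2+v^\top\bar Mv=u^\top\Sigma^{-1}u\le\kappa^2.$$
Let $\xi'=\xi+\zeta$. Since $|\zeta_i|\le\kappa|\xi_i|$,
$$(1-\kappa)^2M(\xi)\preceq M(\xi')\preceq(1+\kappa)^2M(\xi).$$

Given $\xi$, the law of $X+u$ is $\mathcal N(B\xi'+\bar Mv,M(\xi))$. Compare it with $\mathcal N(B\xi',M(\xi'))$. The two laws have the same affine support, and their means differ by at most $\kappa$ in the Mahalanobis norm of $M(\xi)$. At a point at Mahalanobis distance $t\le3\sqrt n$ from the first mean, the ratio of the first density to the second is at most
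$$(1+\kappa)^n\exp\Big(\frac{(t+\kappa)^2}{2(1-\kappa)^2}-\frac{t^2}2\Big)\le1+Cn^{-2}.$$
The remaining points have probability at most $e^{-2n}$.

Translation by $\zeta$ maps the interior coefficient vectors into the support of the uniform law of $\xi$ and preserves volume. Integrating over $\xi$ proves (a).

**Part (b).** Let $V$ be spanned by the eigenvectors of $\bar M$ with eigenvalue below $1/4$. Subscripts $V$ and $V^\perp$ denote orthogonal projections. The matrix $(|U|/s)I-\bar M=\frac1s\sum_iP_i$ is positive semidefinite, has trace at most $s$, and exceeds $1/4$ on $V$. Hence $\dim V\le4s$.

*Directions in $V^\perp$.* Given $\xi$, write $G=G'+G''$, where $G'=\mathbb E[G\mid G_V,\xi]$. These are independent Gaussian vectors, and $G''\in V^\perp$. Let their covariances be $M'$ and $M''$.

We have $\operatorname{rank}M'\le4s$ and $M'\preceq4I$. Thus $\|G'\|^2\le Cs$ except with probability $e^{-2s}$. Put $\theta=B\xi+u+G'$. It suffices to bound the probability that $\theta+G''\in E$ and $\|\theta\|^2\le Cs$.

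Let $\alpha$ be $\|\xi\|^2$ rounded up to a multiple of $1/n$. For $v\in V^\perp$,
$$v^\top M''v=\min_{v'\in V}(v+v')^\top M(\xi)(v+v')\ge\|v\|^2/4.$$
On $V^\perp$ we therefore have $(\alpha/16)I\preceq M''\preceq\alpha I$. Furthermore,
$$\operatorname{tr}_{V^\perp}(\alpha I-M'')\le\operatorname{tr}(\alpha I-M(\xi))+\operatorname{tr}M'\le1+4s+16s.$$

The likelihood ratio of $\mathcal N(a,1-d)$ with respect to $\mathcal N(0,1)$ has second moment
$$(1-d^2)^{-1/2}e^{a^2/(1+d)}\le e^{Cd+a^2}\qquad(0\le d\le15/16).$$
Diagonalize $M''$ and apply the Cauchy–Schwarz inequality. On $\|\theta\|^2\le Cs$, this gives
$$\Pr(\theta+G''\in E\mid\xi,G')\le e^{Cs}f_\alpha(\theta_V)^{1/2}\le e^{Cs}\Big(\sum_{\alpha'}f_{\alpha'}(\theta_V)\Big)^{1/2}.\tag{10}$$
Here $f_\alpha(a)=\Pr(a+\sqrt\alpha\,g_{V^\perp}\in E)$ for standard Gaussian $g$. The sum runs over the at most $4n$ variances in $\Gamma$.

*Directions in $V$.* We bound the density of $\theta_V=(B\xi+u+G)_V$. Let $\bar M_V$ be the restriction of $\bar M$ to $V$. Since $\bar M\preceq M(\xi)\preceq4\bar M$, the conditional law of $G_V$ is, as a measure, at most $2^{\dim V}\mathcal N(0,4\bar M_V)$. The law of $\xi$ is at most $10^s\mathcal N(0,I/s)$.

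Thus the law of $\theta_V$ is at most $e^{Cs}$ times a Gaussian law on $V$ with covariance at least $I/16$. Its density is therefore at most $e^{Cs}$.

On the ball $\|a\|^2\le Cs$ in $V$, every $\mathcal N(0,\alpha'I_V)$ has density at least $e^{-Cs}$. It follows that
$$\mathbb E\big[f_{\alpha'}(\theta_V)\mathbf 1\{\|\theta_V\|^2\le Cs\}\big]\le e^{Cs}\,\mathcal N(0,\alpha'I_n)(E).$$
Taking expectations in (10) and applying Jensen's inequality proves (b). ∎

## Appendix B: Standard Inequalities

**Gaussian bounds [18], [19].** If $p\ge q$, all singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$. If $G\sim\mathcal N(0,M)$, then $\|G\|\le\sqrt{\operatorname{tr}M}+t\sqrt{\|M\|}$, except with probability $e^{-t^2/2}$.

**Symmetrization and contraction [19].** For independent $X_i$ and independent uniform signs $\sigma_i$,
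$$\mathbb E\sup_f\sum_i\big(\mathbb Ef(X_i)-f(X_i)\big)\le2\,\mathbb E\sup_f\sum_i\sigma_if(X_i).$$
If $\phi$ is $\Lambda$-Lipschitz and $\phi(0)=0$, then
$$\mathbb E\sup_f\sum_i\sigma_i\phi(f(X_i))\le\Lambda\,\mathbb E\sup_f\sum_i\sigma_if(X_i).$$

**Bounded differences [19].** Suppose changing one of $p$ independent arguments changes a function by at most $a$. Then the function exceeds its mean by $t$ with probability at most $e^{-2t^2/(pa^2)}$.
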